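# The Multi-Dimensional Filter In Random Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient filter is the only part of the retrospective filter trust region (RFTR) Newton method that depends on the choice of an orthonormal basis. We determine what it accepts when the basis of $R^n$ is uniformly random, the margin is $\lambda/\sqrt n$ with fixed $\lambda\in(0,1)$, and $n\to\infty$. For gradients chosen independently of the basis, one entry tolerates a trial gradient at a fixed nonzero angle that is of order $n$ times longer, with an explicit limit law. With $M$ entries at angles bounded away from zero, where $1\ll\log M\ll n$, the tolerated growth is at least of order $n/\log M$. We find its exact asymptotic value for orthonormal and for random unit entries. Bounds without sharp constants hold along actual runs. Finally, we construct a strongly convex function, of condition number at most 48, and a starting point from which the filter method and the retrospective method each need at most four iterations, while RFTR with its published parameters needs exponentially many in all but an exponentially small fraction of bases.

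**Key Words.** Unconstrained optimization, multi-dimensional filter, retrospective trust region method, random rotation.

**AMS Classification.** 65K05, 90C30, 60G70.

**Abbreviated title.** The filter in random coordinates

## 1. Introduction

We study trust region methods for the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ is smooth and the dimension $n$ is large.

The basic trust region method [2] uses one ratio, of achieved to predicted reduction, both to accept a step and to choose the next radius. Fletcher and Leyffer [3] introduced filters as a more permissive acceptance rule for constrained problems. Gould, Leyffer and Toint [4] made the filter multi-dimensional. Gould, Sainvitu and Toint [5] and Miao and Sun [6] applied it to (1.1): a trial point may be accepted if, against every stored gradient, its own gradient is sufficiently smaller in some component. Fatemi and Mahdavi-Amiri [7] gave another criterion and a way to reduce the size of the filter.

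Bastin et al. [8] changed the other use of the ratio. They choose the radius by testing the new model at the previous iterate; see [9] for a recent analysis. Lu and Chen [1] combined the two devices in the algorithm RFTR. They proved global convergence and reported that its advantage grows with the dimension.

With Newton models and Euclidean trust regions, everything in RFTR is invariant under rotation except the filter. This suggests a question. *What does the filter test in high dimension, when the coordinate axes have no relation to the problem?* A worst-case view says little here, because a trial gradient with a zero in the right position is accepted however long it is. We therefore draw the basis at random and write the margin as $\gamma_g=\lambda/\sqrt n$. For stored and trial gradients that are independent of the basis, the answer is as follows.

1. Against one entry, at a fixed nonzero angle, the gradient may grow by $n$ times a Fréchet random variable (Theorem 4.1).
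2. For a fixed growth factor of at least one, the entry rejects only within an angle of about $\lambda/\sqrt{2\log n}$ of its own line (Theorem 4.2).
3. Against $M$ entries at angles bounded away from zero, with $1\ll\log M\ll n$, the gradient may still grow by a factor of order $n/\log M$. We find the exact constant for orthonormal and for random unit entries (Theorem 5.1).
4. To bring the tolerated factor down to a constant $K\ge1$ takes $e^{(I(K)+o(1))n}$ random unit entries, with an explicit $I(K)>0$ (Theorem 5.2).

So, short of very large growth, the filter detects only the near repetition of a direction. Theorem 6.1 proves a version of this along actual runs, where the gradients do depend on the basis.

This matters particularly for RFTR, because the retrospective ratio need not reduce the radius after an uphill step. Theorem 6.2 shows that both safeguards can be inactive together on a well-conditioned convex problem. For $n=500$ and the parameters of [1], RFTR then takes more than $10^{20}$ iterations with probability above $0.999$. If either of its two devices is removed, it takes at most four.

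We know of no earlier probabilistic analysis of the multi-dimensional filter. The closest work concerns Pareto maxima of vectors with independent coordinates [10]. In particular, Jacobovic and Zuk [11] locate a phase transition at a dimension logarithmic in the sample size. Theorem 5.2 is an analogue with a margin and prescribed lengths. The limit in Theorem 4.1 is a max-stable law of the type studied by Schlather [12]. Our tools include Jiang's Gaussian approximation [13], Cramér's change of measure [14], and the counting of histories used in adaptive data analysis [15]. The example uses a greedy spherical code [16] and prescribes derivatives along the iterates, in the manner of [17].

Section 2 states the algorithm, and Section 3 gives the assumptions and lemmas. Sections 4 and 5 treat small and large filters. Section 6 treats runs of the algorithm, and Section 7 concludes.

## 2. Algorithm

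The norm is Euclidean, $g_k=\nabla f(x_k)$ and $t_+=\max\{t,0\}$. For nonzero vectors, $\sin(a,g)\in[0,1]$ is the sine of the angle between them. The rows of an orthogonal matrix $Q$ form the basis used by the filter. As in [1], the margin satisfies $0<\gamma_g<1/\sqrt n$.

**DEFINITION 2.1** A filter $F$ is a finite list of nonzero vectors, called entries. An entry $a$ *rejects* $g$ if

$$|(Qg)_j|>|(Qa)_j|-\gamma_g\|a\|\qquad\text{for all } j=1,\dots,n. \tag{2.1}$$

The vector $g$ is *acceptable* if no entry rejects it. When an acceptable $g$ is added to $F$, the entries $a$ with $|(Qg)_j|\le|(Qa)_j|$ for all $j$ are removed.

**Algorithm RFTR in the basis $Q$**

**Step 0.** (Initialization) Choose $x_0$, $\Delta_0>0$ and $\eta_1\in(0,1)$. Let $F$ be empty and $k=0$.

**Step 1.** (Step) Stop if $g_k=0$. Otherwise compute a step $s_k$, with $\|s_k\|\le\Delta_k$, that decreases a model $m_k$ of $f$. Put

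$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{m_k(x_k)-m_k(x_k+s_k)}.$$

**Step 2.** (Acceptance) If $\rho_k\ge\eta_1$, set $x_{k+1}=x_k+s_k$. Otherwise make a *filter test*. If $\nabla f(x_k+s_k)$ is acceptable, set $x_{k+1}=x_k+s_k$ and add this gradient, if nonzero, to $F$. If it is not acceptable, reject the step and set $x_{k+1}=x_k$.

**Step 3.** (Radius) After a rejection, reduce the radius. After an acceptance, choose $\Delta_{k+1}$ according to

$$\tilde\rho_{k+1}=\frac{f(x_k)-f(x_{k+1})}{m_{k+1}(x_k)-m_{k+1}(x_{k+1})}.$$

Increase $k$ and return to Step 1.

In the *standard setting*, $m_k$ is the second order Taylor model and $s_k$ minimizes it exactly in the trust region. The parameters are those of the experiments in [1], namely $\Delta_0=1$, $\eta_1=10^{-4}$, $\gamma_g=\min\{10^{-3},1/(2\sqrt n)\}$ and

$$\Delta_{k+1}=\begin{cases}\|s_k\|/4, & \text{if the step is rejected or } \tilde\rho_{k+1}<10^{-4},\\ \Delta_k, & \text{if } 10^{-4}\le\tilde\rho_{k+1}\le0.99,\\ \max\{3.5\|s_k\|,\Delta_k\}, & \text{if } \tilde\rho_{k+1}>0.99.\end{cases} \tag{2.2}$$

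In this setting, using the basis $Q$ is the same as running the usual algorithm on $y\mapsto f(Q^Ty)$ from $Qx_0$.

The algorithm FTR uses $\rho_k$ in place of $\tilde\rho_{k+1}$. The algorithm RTR has no filter and rejects whenever $\rho_k<\eta_1$. Making both changes gives the basic algorithm BTR.

**DEFINITION 2.2** The *tolerances* of an entry $a$ and of a filter $F$ in the direction of a unit vector $u$ are

$$\tau(a,u)=\max_j\frac{|(Qa)_j|-\gamma_g\|a\|}{|(Qu)_j|},\qquad \tau(F,u)=\min_{a\in F}\tau(a,u).$$

For random $Q$ the denominators are almost surely nonzero. A gradient $g$ with direction $u$ is then acceptable exactly when $\|g\|\le\tau(F,u)$. The tolerance is positively homogeneous in $a$. It is positive because $\|Qa\|_\infty\ge\|a\|/\sqrt n$.

## 3. Basic Assumptions And Lemmas

We use the following assumptions.

**A1** The matrix $Q$ has the uniform (Haar) distribution on the orthogonal group, and $n\ge2$.

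**A2** $\gamma_g=\lambda/\sqrt n$ with $\lambda\in(0,1)$. In limit statements, $\lambda$ is fixed and $n\to\infty$.

**A3** The function, the initial data and the rules for models, steps and radii are deterministic. The run depends on $Q$ only through the outcomes of the filter tests.

In Sections 3–5, A1 and A2 hold, and the entries and trial directions are independent of $Q$. Assumption A3 is used in Section 6.

We write $Z$ for a standard normal variable and $o_P(1)$ for a term tending to zero in probability. "With high probability" means with probability tending to one. For $\sigma,\nu>0$ define

$$\Psi(\sigma,\nu)=\sqrt{\tfrac2\pi}\int_\nu^\infty P(\sigma|Z|>t)\,dt,\qquad \Phi(\sigma,\nu)=-\sqrt{\tfrac2\pi}\int_\nu^\infty\log P(\sigma|Z|\le t)\,dt. \tag{3.1}$$

Both functions are finite and continuous, and $0<\Psi<\Phi$.

**LEMMA 3.1** (Jiang [13]) Let $G$ be an $n\times n$ matrix of independent standard normal variables, and obtain $Q$ by Gram–Schmidt orthonormalization of its columns. Then $Q$ is Haar distributed. If $d=o(n/\log n)$, then

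$$\max_{j\le n,\ l\le d}|\sqrt n\,Q_{jl}-G_{jl}|=o_P(1).$$

We also need a comparison with exponentially small error. Given a unit vector $u$, multiply $Qu$ by an independent $\chi_n$ variable to obtain a standard Gaussian vector $\omega$. Put

$$r=\|\omega\|/\sqrt n,\qquad Y=\sqrt n\,Qu=\omega/r.$$

For a standard Gaussian vector $\xi$ independent of $\omega$, let

$$S(\sigma,\nu)=\max_j\frac{(\sigma|\xi_j|-\nu)_+}{|\omega_j|}.$$

**LEMMA 3.2** Let $0<\delta\le1/2$. There are $C,c>0$, depending only on $\delta$, with the following property. If $v$ is a unit vector with $\sin(v,u)\ge\sigma>0$, and $K>0$, then on the event $r\ge1-\delta$,

$$P(\tau(v,u)<K\mid\omega)\le P\Big(S((1-\delta)\sigma,\lambda)<\frac{K+2}{1-\delta}\,\Big|\,\omega\Big)+Ce^{-cn}.$$

**PROOF** Write $v=u\cos\theta+w\sin\theta$, where $w\perp u$ is a unit vector and $\sin\theta\ge\sigma$. Given $\omega$, the vector $\sqrt n\,Qw$ is uniform on the sphere of radius $\sqrt n$ in $Y^\perp$. It can therefore be represented as

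$$(\xi-bY)/r',\qquad b=\xi^TY/n,\quad r'=\|\xi-bY\|/\sqrt n.$$

Whatever $\omega$ is, $b$ is centered normal with variance $1/n$, and $nr'^2$ has the $\chi^2_{n-1}$ law. Outside an event of conditional probability at most $Ce^{-cn}$, we thus have $1/r'\ge1-\delta$ and $|b|/r'\le1$. Then

$$\sqrt n\,|(Qv)_j|\ge(1-\delta)\sigma|\xi_j|-2|Y_j|\qquad\text{for all } j.$$

Together with $\tau(v,u)>0$, this gives $\tau(v,u)\ge rS((1-\delta)\sigma,\lambda)-2$. $\square$

**LEMMA 3.3** Fix $\sigma,\nu>0$. If $K\to\infty$ and $K=o(n)$, then

$$P(S(\sigma,\nu)\le K\mid\omega)=\exp\{-(\Phi(\sigma,\nu)+o_P(1))\,n/K\}.$$

**PROOF** Let $\phi(t)=-\log P(\sigma|Z|\le t)$. The conditional probability equals $\exp\{-\sum_j\phi(\nu+K|\omega_j|)\}$. The terms of the sum are independent and lie in $[0,\phi(\nu)]$. Each has mean

$$\frac1K\sqrt{\frac2\pi}\int_0^\infty\phi(\nu+t)e^{-t^2/(2K^2)}dt=\frac{\Phi(\sigma,\nu)+o(1)}K.$$

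The variance of the sum is therefore $O(n/K)$. Since $n/K\to\infty$, Chebyshev's inequality gives the result. $\square$

The next three bounds hold in every dimension.

**LEMMA 3.4** Let $u,v$ be unit vectors and $K\ge1$.

(a) $P(\tau(v,u)>1+nK)\le1/K$.

(b) If $\sin(v,u)\ge\sigma>0$, then $P(\tau(v,u)<K)\le Ce^{-cn/K}$, where $C,c>0$ depend only on $\sigma$.

(c) If $\sin(v,u)\ge\sigma>0$, then

$$P(\tau(v,u)<1)\le2n\left(\frac{1+\lambda}{\sigma\sqrt{\pi e/2}}\right)^{n-1}.$$

**PROOF** Write $v=u\cos\theta+w\sin\theta$ as before.

(a) We have $\tau(v,u)\le1+\max_j|(Qw)_j/(Qu)_j|$. The pair $((Qu)_j,(Qw)_j)$ has a rotation invariant law in the plane, so its ratio is standard Cauchy. The absolute value of this ratio exceeds $nK$ with probability at most $2/(\pi nK)$. Sum over $j$.

(b) Use Lemma 3.2 with $\delta=1/2$, noting that $P(r<1/2)$ is exponentially small. If some $j$ has $\sigma|\xi_j|\ge4$ and $|\omega_j|\le1/(6K)$, then $S(\sigma/2,\lambda)\ge6K\ge2(K+2)$. The indices have this property independently, each with probability at least $c/K$.

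(c) Condition on $y=Qu$. Then $Qv$ is uniform on a sphere with center $y\cos\theta$ and radius $\sin\theta$, lying in a hyperplane $\Pi$ normal to $y$. The event in question is $Qv\in B$, where

$$B=\{x:\ |x_j|<|y_j|+\gamma_g\ \text{for all } j\}.$$

This box is convex and contains the center. Hence it contains the cone from the center over the part of the sphere in $B$. With $d=n-1$, and $V_d$ the volume of the unit ball of $R^d$, the conditional probability is at most $\mathrm{vol}_d(B\cap\Pi)/(V_d\sigma^d)$.

Delete a coordinate at which $|y_j|$ is largest. This projection multiplies volumes in $\Pi$ by $\|y\|_\infty\ge n^{-1/2}$. The remaining half-sides of $B$ have mean at most $(1+\lambda)/\sqrt n$. The arithmetic–geometric mean inequality and Stirling's formula give

$$\mathrm{vol}_d(B\cap\Pi)\le\sqrt n\Big(\frac{2(1+\lambda)}{\sqrt n}\Big)^d,\qquad V_d\ge\frac{(2\pi e/d)^{d/2}}{\sqrt{\pi d}\;e^{1/(6d)}}.$$

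Since $(d/n)^{d/2}\le2^{-1/2}$ and $\sqrt{\pi/2}\,e^{1/6}<2$, the bound follows. $\square$

## 4. Small Filters

We begin with a fixed configuration of gradients. The joint law below also determines the limit law of $\tau(F,u)/n$.

**THEOREM 4.1** Fix a unit vector $u$ and nonzero vectors $a_1,\dots,a_M$ in $R^d$, regarded as a subspace of $R^n$. Let $\zeta$ be a standard Gaussian vector in the orthogonal complement of $u$ in $R^d$. For all $t_1,\dots,t_M>0$,

$$P\big(\tau(a_l,u)\le t_ln\ \text{for all } l\big)\longrightarrow\exp\Big\{-\sqrt{\tfrac2\pi}\;E\max_l\frac{(|a_l^T\zeta|-\lambda\|a_l\|)_+}{t_l}\Big\}.$$

In particular, if $\sin(a,g)=\sigma>0$ and $\|g\|=tn\|a\|$, with $\sigma$ and $t>0$ fixed, then

$$P(a\ \text{rejects}\ g)\longrightarrow e^{-\Psi(\sigma,\lambda)/t}. \tag{4.1}$$

**PROOF** By invariance we may take $u=e_1$. Use Lemma 3.1, and write the first $d$ entries of row $j$ of $G$ as $(\omega_j,\zeta_j)$. Then $\sqrt n(Qu)_j=\omega_j/r$ with $r=1+o_P(1)$, and

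$$\sqrt n(Qa_l)_j=(a_l^Tu)\,\omega_j+a_l^T\zeta_j+o_P(1)$$

uniformly in $j$. For $\delta>0$ put $W_{jl}^\pm=(|a_l^T\zeta_j|-\lambda\|a_l\|\pm\delta)_+$. With high probability, for every $l$,

$$\max_j\frac{W_{jl}^-}{|\omega_j|}-\|a_l\|\le\frac{\tau(a_l,u)}r\le\max_j\frac{W_{jl}^+}{|\omega_j|}+\|a_l\|. \tag{4.2}$$

Let $W^\pm=\max_lW_{1l}^\pm/t_l$. This variable is integrable and independent of $\omega_1$. Independence of the rows and dominated convergence give

$$P\Big(\max_j\frac{W_{jl}^\pm}{|\omega_j|}\le t_ln\ \text{for all } l\Big)=\big(1-P(|\omega_1|<W^\pm/n)\big)^n\longrightarrow\exp\{-\sqrt{2/\pi}\,EW^\pm\}.$$

The limit is continuous in $\delta$ and in the $t_l$. The theorem follows from (4.2) by letting $\delta\to0$. $\square$

To indicate the scale, take $n=500$, $\gamma_g=10^{-3}$ and $g\perp a$. The limit formula (4.1) then puts the median tolerated growth at about 450.

The factor $\Psi(\sigma,\lambda)$ tends to zero with $\sigma$. The next theorem shows how small the angle must be for an entry to stop growth by a power of $n$ below the first.

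**THEOREM 4.2** Let $\|g\|=K_n\|a\|$, where $K_n\ge1$ and $\log K_n/\log n\to\kappa\in[0,1)$. Put

$$\sigma_n^*=\frac{\lambda}{\sqrt{2(1-\kappa)\log n}},$$

and fix $\varepsilon\in(0,1)$. The probability that $a$ rejects $g$ tends to zero if $\sin(a,g)\ge(1+\varepsilon)\sigma_n^*$, and to one if $\sin(a,g)\le(1-\varepsilon)\sigma_n^*$.

**PROOF** Take $\|a\|=1$ and $g=K_nu$.

In the first case, let $\sigma=(1+\varepsilon)\sigma_n^*$ and choose $\delta\le1/2$ so small that

$$q=\Big(\frac{\lambda+\delta}{\lambda(1-\delta)(1+\varepsilon)}\Big)^2<1.$$

Suppose that some $j$ satisfies

$$|\xi_j|\ge\sqrt{2q(1-\kappa)\log n},\qquad|\omega_j|\le\delta/(6K_n).$$

Then $S((1-\delta)\sigma,\lambda)\ge6K_n\ge(K_n+2)/(1-\delta)$. The indices satisfy these conditions independently, each with probability $p=n^{-q(1-\kappa)-\kappa+o(1)}$. Since $np\to\infty$, Lemma 3.2 proves the first assertion.

In the second case, let $\sigma=(1-\varepsilon)\sigma_n^*$. Take $u=e_1$ and $a\in\mathrm{span}(e_1,e_2)$, and let $\omega,\xi$ be the first two columns of $G$. By Lemma 3.1, with high probability $\sqrt n|(Qa)_j|\le|Y_j|+\sigma(|\xi_j|+1)$ for all $j$. Acceptance then requires an index with

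$$\sigma(|\xi_j|+1)\ge\lambda+(K_n-1)|Y_j|.$$

With high probability $\max_j|\xi_j|\le2\sqrt{\log n}$ and $r\le2$, so the left side is bounded. Such an index must therefore have $|\xi_j|\ge\lambda/\sigma-1$ and $(K_n-1)|\omega_j|\le C$. The expected number of indices with these two properties is at most

$$n^{1-\kappa-(1-\kappa)/(1-\varepsilon)^2+o(1)},$$

which tends to zero. $\square$

## 5. Large Filters

Convergence proofs for filter methods rest on the filter becoming more restrictive as it fills. In random coordinates this happens at most logarithmically.

**THEOREM 5.1** Suppose that $M\to\infty$ and $\log M=o(n)$.

(a) Fix $\sigma\in(0,1]$ and $\varepsilon\in(0,1)$. Let $F$ be any nonempty filter with at most $M$ entries, all satisfying $\sin(a,u)\ge\sigma$. Then

$$\tau(F,u)\ge(1-\varepsilon)\,\Phi(\sigma,\lambda)\,\frac n{\log M}\,\min_{a\in F}\|a\|$$

with probability $1-o(1)$, where the $o(1)$ does not depend on $F$ or $u$.

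(b) Let $F$ consist of $M$ unit vectors. Suppose either that they are orthonormal and orthogonal to $u$, or that they are independent and uniform on the sphere. Then

$$\tau(F,u)=(\Phi(1,\lambda)+o_P(1))\,\frac n{\log M}.$$

**PROOF** (a) By homogeneity it suffices to treat unit entries. Let $K=(1-\varepsilon)\Phi(\sigma,\lambda)n/\log M$, so that $K\to\infty$ and $K=o(n)$. Choose $\delta$ so small that

$$q=\frac{(1-\delta)\,\Phi((1-\delta)\sigma,\lambda)}{(1-\varepsilon)\,\Phi(\sigma,\lambda)}>1.$$

On the event $r\ge1-\delta$, Lemmas 3.2 and 3.3 and a union bound conditional on $\omega$ give

$$P(\tau(F,u)<K\mid\omega)\le M^{1-q+o_P(1)}+CMe^{-cn}.$$

The right side does not involve $F$ and tends to zero in probability. The left side is at most one, so its expectation tends to zero uniformly in $F$.

(b) For random entries, $\max_{a\in F}|a^Tu|=o_P(1)$ because $\log M=o(n)$. In both cases the lower bound therefore follows from (a), with $\sigma$ arbitrarily close to one.

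For the upper bound let $K=(1+\varepsilon)\Phi(1,\lambda)n/\log M$. By Lemma 3.3 and continuity, there are $\delta\in(0,\lambda)$ and $q\in(0,1)$ such that, with high probability,

$$p:=P\big(S(1+\delta,\lambda-\delta)\le K/(1+\delta)\mid\omega\big)\ge M^{-q}.$$

First consider random entries. Given $\omega$, the vectors $\sqrt n\,Qa$ are independent copies of $\xi/r'$, where $r'=\|\xi\|/\sqrt n$. Thus $\tau(a,u)=rS(1/r',\lambda)$. When $r\le1+\delta$, each entry has tolerance at most $K$ with conditional probability at least $p-Ce^{-cn}$. Since $M(M^{-q}-Ce^{-cn})\to\infty$, some entry does so with high probability.

Now consider orthonormal entries, so that $M<n$. Keep $M'=\min\{M,\lfloor n/\log^2n\rfloor\}$ of them, and note that $M'=M^{1-o(1)}$. We may take $u$ and these entries to be the first coordinate vectors. By Lemma 3.1, with high probability,

$$\tau(a_l,u)\le(1+\delta)\,S_l(1+\delta,\lambda-\delta),\qquad l=1,\dots,M',$$

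where $S_l$ is formed from columns $1$ and $l+1$ of $G$. The $S_l$ are independent given $\omega$, and $M'M^{-q}\to\infty$. Again some tolerance is at most $K$ with high probability. $\square$

The constant is $\Phi$, not the smaller $\Psi$ that independent copies of (4.1) would give. The reason is that all entries face the same trial vector, and hence the same small coordinates.

The lists in (b) can be built by successive tests. By Lemma 3.4(b) with $K=1$, with high probability no member rejects another. None is removed, because all have the same length.

A bounded tolerance requires exponentially many entries, and the rate can be computed. For $K\ge1$ and $\beta\ge0$ define

$$\ell(\beta,b)=\log E\big[e^{\beta Z^2}\mathbf 1_{\{|Z|<b\}}\big],\qquad\Lambda(\beta)=E\,\ell(\beta,\lambda+K|Z|),$$

$$I(K)=\sup_{\beta\ge0}\{\beta-\Lambda(\beta)\}.$$

**THEOREM 5.2** Fix $K\ge1$. Then $0<I(K)<\infty$. Let $F$ consist of $M$ independent uniform unit vectors, with $n^{-1}\log M\to\alpha$. A given gradient of length $K$ is accepted with high probability if $\alpha<I(K)$, and rejected with high probability if $\alpha>I(K)$.

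**PROOF** The function $\Lambda$ is strictly convex and continuously differentiable. It satisfies $\Lambda(0)<0$ and $\Lambda'(0)<1$, while

$$\lim_{\beta\to\infty}\Lambda'(\beta)=E(\lambda+K|Z|)^2>1.$$

So the supremum is finite and positive, and it is attained at the point $\beta_*>0$ where $\Lambda'(\beta_*)=1$.

Let the gradient be $Ku$. Condition on $Y$, and put $b_j=\lambda+K|Y_j|$ and $B=\{x:|x_j|<b_j\text{ for all }j\}$. The entries reject independently, each with probability

$$p_n=P(\xi/r'\in B\mid Y),\qquad r'=\|\xi\|/\sqrt n.$$

The conditional probability of acceptance is $(1-p_n)^M$. It suffices to prove that

$$n^{-1}\log p_n=-I(K)+o_P(1). \tag{5.1}$$

Since $Y=\omega/r$, we have $n^{-1}\sum_jh(Y_j)=Eh(Z)+o_P(1)$ for every continuous $h$ of polynomial growth. This applies to the averages of $\ell(\beta,b_j)$, $\partial_\beta\ell(\beta,b_j)$ and $b_j^4$.

For the upper bound, note that $r'$ is independent of $\xi/r'$ and that $P(1-\delta\le r'\le1)\to1/2$. As $B$ is convex and contains $0$, for large $n$,

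$$\frac{p_n}3\le P\big(\xi\in B,\ \|\xi\|^2\ge(1-\delta)^2n\mid Y\big)\le\exp\Big\{-\beta_*(1-\delta)^2n+\sum_j\ell(\beta_*,b_j)\Big\}.$$

Letting $\delta\to0$ proves one half of (5.1).

For the lower bound, we have $p_n\ge P(\xi\in B,\ \|\xi\|^2\ge n\mid Y)$. Fix $\beta>\beta_*$, and weight the law of each $\xi_j$ by $e^{\beta\xi_j^2-\ell(\beta,b_j)}\mathbf 1_{\{|\xi_j|<b_j\}}$. Under the new law the $\xi_j^2$ are independent, with means $\partial_\beta\ell(\beta,b_j)$ and variances at most $b_j^4$. Hence $\|\xi\|^2/n$ concentrates at $\Lambda'(\beta)>1$. Undoing the change of measure gives

$$n^{-1}\log p_n\ge\Lambda(\beta)-\beta\Lambda'(\beta)-o_P(1).$$

Letting $\beta\downarrow\beta_*$ completes the proof of (5.1). $\square$

## 6. Runs Of The Algorithm

In a run, the gradients depend on $Q$ through the outcomes of earlier tests. The next theorem allows for this and places no condition on the shape of $f$.

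**THEOREM 6.1** Suppose A1–A3 hold. Let $K\ge1$ and $\sigma\in(0,1]$. Consider those among the first $N$ filter tests that are preceded by at most $R$ rejections, and put $h=\min\{N^{R+1},2^N\}$.

(a) With probability at least $1-ChNe^{-cn/K}$, whenever an entry $a$ rejects a gradient $g$ in one of these tests,

$$\|g\|>K\|a\|\quad\text{or}\quad\sin(a,g)<\sigma. \tag{6.1}$$

Here $C,c>0$ depend only on $\sigma$.

(b) With probability at least $1-h/K$, every gradient accepted by a nonempty filter in one of these tests satisfies $\|g\|\le(1+nK)\min_{a\in F}\|a\|$.

**PROOF** Call the sequence of outcomes before a test its history. There are at most $h$ histories of length less than $N$ with at most $R$ rejections. By A3, each history determines the trial gradient and all previously stored gradients, without reference to $Q$. The actual filter is a sublist of the stored gradients. Part (a) follows by applying Lemma 3.4(b) to at most $hN$ deterministic pairs.

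A gradient that removes an entry is no larger in any coordinate and, being acceptable, is strictly smaller in one. It is therefore strictly shorter. So a shortest stored gradient is always still in the filter. Part (b) follows by applying Lemma 3.4(a) to one pair for each history. $\square$

For fixed $K$ and $\sigma$, part (a) shows that (6.1) holds with high probability for all rejections in the first $c'n$ tests, where $c'>0$ is small. It also holds for the first rejection, if that occurs within $e^{c'n}$ tests.

A run whose gradients keep turning, at comparable lengths, must therefore be controlled by the radius. The ordinary ratio reduces the radius after every uphill step, but the retrospective ratio need not.

**THEOREM 6.2** For every $n\ge15$ there are a function $f\in C^\infty(R^n)$ and a point $x_0$ with the following properties. We have $\frac1{12}I\preceq\nabla^2f\preceq4I$ everywhere, and $\nabla^2f$ has a Lipschitz constant independent of $n$. In the standard setting:

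(a) For every $Q$, each of BTR, FTR and RTR reaches the minimizer within four iterations.

(b) For a nonempty open set of $Q$, RFTR reaches the minimizer within six iterations.

(c) For Haar distributed $Q$, with probability at least $1-n\,(0.97)^n$, RFTR has $\|g_k\|\ge0.3$ for all $k\le L:=\lfloor1.1^{\,n-3}\rfloor$.

**PROOF** We alter the Hessian of $\frac12\|x\|^2$ near a chain of points, keeping the values and gradients at those points.

*The points.* Let $v$ be uniform on the unit sphere of a $d$-dimensional subspace, and let $a\ne0$. Then

$$P(\sin(v,a)<\sigma)\le\sigma^{d-1}.$$

Indeed, the worst case is that $a$ lies in the subspace. Then $\sin^2(v,a)$ has density proportional to $y^{(d-3)/2}(1-y)^{-1/2}$, and the substitution $y=\sigma^2y'$ gives the bound.

Take $d=n-1$ and $\sigma=1/1.1$. Since $L\sigma^{n-2}<1$, we can choose unit vectors $v_0,\dots,v_L$ one after another so that

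$$v_k\perp v_{k-1},\qquad\sin(v_k,v_l)\ge1/1.1\quad(k\ne l). \tag{6.2}$$

Put $z_k=r_kv_k$, with $r_k=0.3$ for even $k$ and $r_k=0.4$ for odd $k$. Consecutive points are at distance $1/2$, and any two are at distance greater than $0.27$. Let $x_0=z_0$.

*The Hessians.* Put $c_0=1$ and $c_k=\|v_{k+1}-v_{k-1}\|^{-2}$ for $1\le k<L$. By (6.2), $|v_k^Tv_l|<1/2$ for $k\ne l$, so $1/3\le c_k\le1$. For $k<L$ define the symmetric matrix $H_k$ by

$$p^TH_kp=t^2+c_k\|p_\perp+t\,z_{k+1}/r_k\|^2,\qquad p=tv_k+p_\perp,\quad p_\perp\perp v_k.$$

This is a DFP update of $c_kI$. The vector inside the norm is zero for $p=z_k-z_{k+1}$, and it is $z_{k+1}-z_{k-1}$ for $p=z_k-z_{k-1}$. Hence

$$H_k(z_k-z_{k+1})=z_k, \tag{6.3}$$

$$(z_k-z_{k-1})^TH_k(z_k-z_{k-1})=\|z_k-z_{k-1}\|^2\qquad(k\ge1). \tag{6.4}$$

Let $T=I+z_{k+1}v_k^T/r_k$. Then $\frac13\|Tp\|^2\le p^TH_kp\le\|Tp\|^2$. The matrix $T$ is a shear in a plane. Its two nontrivial squared singular values have product $1$ and sum at most $2+16/9$, so they lie in $[2/7,7/2]$. Thus

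$$\tfrac2{21}I\preceq H_k\preceq\tfrac72I,\qquad v_k^TH_kv_k\le\tfrac{25}9. \tag{6.5}$$

*The function.* Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes for $t\ge0.02$, and satisfies $|t\chi'(t)|,|t^2\chi''(t)|\le10^{-3}$. One can take $\chi(t)=\chi_0(\epsilon\log(50t))$ with $\epsilon>0$ small, where $\chi_0$ is a smooth step from $1$ on $(-\infty,-1]$ to $0$ on $[0,\infty)$. Define

$$f(x)=\tfrac12\|x\|^2+\tfrac12\sum_{k<L}\chi(\|x-z_k\|)\,(x-z_k)^T(H_k-I)(x-z_k).$$

The terms of the sum have disjoint supports. On the $k$th support, differentiation gives

$$\|\nabla^2f-(1-\chi)I-\chi H_k\|\le\tfrac52\cdot10^{-3}\,\|H_k-I\|<10^{-2}.$$

With (6.5), this proves the bounds on $\nabla^2f$. The third derivative is bounded in operator norm in terms of $\chi$ alone. The minimizer is $0$, and

$$f(z_k)=\tfrac12r_k^2,\qquad\nabla f(z_k)=z_k,\qquad\nabla^2f(z_k)=H_k\ \ (k<L).$$

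By (6.3), the Newton step from $z_k$ leads to $z_{k+1}$. For even $k$ it goes uphill, so its ordinary ratio is negative. For odd $k$ its ordinary ratio is $0.035/0.08=7/16$. By (6.4), the model at $z_k$ takes the exact value of $f$ at $z_{k-1}$. So the retrospective ratio equals $1$ on arrival at each $z_k$ with $1\le k<L$.

*Proof of (c).* Until the first rejection, RFTR follows the chain with radius at least $1$. The gradients that it tests and stores are the $z_k$ with $k$ odd, all of the same length. In the standard setting $\lambda\le1/2$. By (6.2) and Lemma 3.4(c), one of these gradients rejects another with probability at most

$$2n\Big(\frac{1.5\cdot1.1}{\sqrt{\pi e/2}}\Big)^{n-1}\le2n\,(0.8)^{n-1}.$$

There are at most $L^2/2$ pairs. A rejection before $z_L$ is reached therefore has probability at most $n\,(1.21)^{n-3}(0.8)^{n-1}\le n\,(0.97)^n$.

*Leaving the chain.* We claim that each of the four algorithms, if it is at $z_k$ with $k<L$ and radius $1/8$, reaches $0$ within three iterations.

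The first step $s$ has length $1/8$. The trial point lies outside all the supports, so $f=\frac12\|x\|^2$ near it. Comparing with the step $-v_k/8$ and using (6.5), we find that the predicted reduction $D$ satisfies

$$D\ge\frac{0.3}8-\frac{25}{18}\cdot\frac1{64}>\frac1{64}.$$

The achieved reduction is $-z_k^Ts-\frac1{128}\ge D-\frac1{128}>D/2$. So the step is accepted with ordinary ratio above $1/2$. Its retrospective ratio is $1$, because the new model is $\frac12\|x\|^2$. The new point has norm less than $0.4$, and the radius is at least $1/8$.

The second step points at the origin. It ends in the ball $\|x\|<0.275$, on which $f=\frac12\|x\|^2$, and both its ratios are $1$. If it does not reach $0$, the radius becomes at least $3.5/8$, and the third step does. This proves the claim.

*Proof of (a).* The first trial step has length $1/2$ and goes uphill. BTR and RTR reject it, and FTR accepts it because its filter is empty. All three reduce the radius to $1/8$, so the claim applies.

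*Proof of (b).* Note that $L\ge3$. Let two rows of $Q$ be the normalized vectors $v_1+v_3$ and $v_1-v_3$, which are orthogonal. Then $|(Qz_1)_j|=|(Qz_3)_j|$ for all $j$, so $z_1$ rejects $z_3$. The inequalities (2.1) are strict, so this persists for nearby $Q$. After three iterations RFTR is at $z_2$ with radius $1/8$, and the claim applies. $\square$

## 7. Conclusion and perspectives

In a random basis of high dimension, the multi-dimensional filter is mainly a test for repeated directions. In a direction well separated from its $M$ entries, it permits gradient growth of order at least $n/\log M$, as long as $1\ll\log M\ll n$.

Until the filter is very large, control of the iteration thus falls to the radius. The retrospective ratio measures whether the new model explains the last step, and an uphill step can be explained perfectly. Theorem 6.2 shows that the combination can be exponentially slower than either device alone, for almost all choices of basis.

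The results have three limits. First, the example is built for one starting point and exact arithmetic, and the Lipschitz constant of its Hessian, though independent of $n$, is very large. Second, the experiments in [1] use the natural coordinates of the test problems, to which A1 does not apply. Repeating them on rotated problems would show how much of the gain is due to the coordinates. Third, the matching upper bound in Theorem 5.1 is proved only for orthonormal and for random entries. We do not know whether it holds for all filters of unit vectors whose inner products, with each other and with $u$, tend to zero.
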